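# AdaGrad stepsizes: Global convergence to the flattest minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad-Norm finds approximately stationary points of smooth nonconvex functions for every choice of its hyperparameters. An overparameterized model has a continuum of such points, most of which predict poorly, and the existing guarantees do not say which one is found. We answer this question for training with label noise. For overparameterized symmetric matrix factorization with an intercept and generic data, we prove that AdaGrad-Norm converges almost surely to the global minimizers whose Hessian has the smallest trace. This holds for every choice of hyperparameters, every full-rank initialization and every positive noise level. Each eigenvalue of the learned matrix follows an exact power law, determined by the dual solution of a semidefinite program. With Gaussian measurements, the untuned algorithm recovers a positive semidefinite $d\times d$ matrix of rank $r$ from $\mathcal O(dr)$ measurements. The mechanism extends to all analytic models with an output bias: the logarithm in the known $\mathcal O(\log(N)/\sqrt N)$ rate is the running time of a gradient flow that reduces sharpness.

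## 1 Introduction

A model with parameters $x\in\mathbb R^p$ is fitted to labels $y_1,\dots,y_m$ by minimizing
$$F(x)=\frac1{2m}\sum_{i=1}^m f_i(x)^2,$$
where $f_i(x)$ is the $i$th prediction minus $y_i$. Stochastic gradient descent (SGD) does this through the update $x_{j+1}=x_j-\eta_jG_j$, with $G_j$ an unbiased estimate of $\nabla F(x_j)$. When $p>m$, the set $\Gamma=\{F=0\}$ is typically large. The stepsizes then affect both how fast SGD approaches $\Gamma$ and where it ends up.

Ward, Wu and Bottou (2020) showed that the speed can be secured without tuning. For smooth objectives with bounded gradients and variance, the AdaGrad-Norm stepsize
$$\eta_j=\eta/b_{j+1},\qquad b_{j+1}^2=b_j^2+\|G_j\|^2,$$
gives $\min_{j<N}\|\nabla F(x_j)\|^2=\mathcal O(\log(N)/\sqrt N)$ for all $\eta,b_0>0$. In their experiments the test accuracy was robust as well. They noted that their theory does not explain this, and they asked how sensitive the method is to the initialization of the model. Both questions concern the point that is selected, which a bound on the gradient cannot identify.

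### 1.1 The logarithm as a clock

The logarithm in their rate comes from the sum of the squared steps,
$$\sum_{j<N}\|x_{j+1}-x_j\|^2\le\eta^2\log(b_N^2/b_0^2).\tag{1}$$
Under persistent noise this sum diverges, so AdaGrad-Norm narrowly violates the Robbins–Monro condition $\sum_j\eta_j^2<\infty$. We show that this divergence decides the outcome of training.

We assume that a label is observed with fresh noise each time it is used. This happens when a fixed set of measurements is repeated, or when noise is added on purpose. Define the *sharpness*
$$R(x)=\frac1m\sum_{i=1}^m\|\nabla f_i(x)\|^2,$$
which equals $\operatorname{tr}\nabla^2F(x)$ on $\Gamma$. After fitting the data, AdaGrad-Norm follows the gradient flow of $\frac{\eta^2}{4}\log R$ along $\Gamma$, with $\log b_j^2$ as its time variable. The noise level cancels from this flow, and its running time is infinite.

### 1.2 Main contributions

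Informally, our three theorems are as follows.

- **Arbitrary analytic models.** For almost every label vector, bounded runs that fit the data follow the flow above, with an error that vanishes uniformly over the entire remaining run. They converge to a critical point of the sharpness on $\Gamma$ (Theorem 2.1).
- **Global convergence.** For the factorization $X=UU^\top$ with generic data, no assumption on the run is needed. From every full-rank $U_0$, and for all $\eta,b_0>0$, AdaGrad-Norm almost surely converges to the *globally* flattest minimizers. The $s$th largest eigenvalue of $X_N$ is $N^{-\eta^2z_s/R^*+o(1)}$, where $z_s$ and $R^*$ depend only on the data (Theorem 2.2). This is our main result.
- **Generalization.** With $\mathcal O(dr)$ Gaussian measurements of a positive semidefinite matrix of rank $r$, the iterates converge to that matrix at a polynomial rate (Theorem 2.3).

For generic data, then, neither the selected set nor the exponent $1/2$ in the bound on the training loss depends on the hyperparameters or the initialization. The exponent at which the initialization is forgotten is proportional to $\eta^2$.

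### 1.3 Previous work

AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). Faw et al. (2022) and Attia and Koren (2023) removed the bounded-gradient assumption of Ward et al. Ou and Wang (2026) showed that the logarithm can appear in the error of the averaged iterate on convex problems. These results concern gradient norms and function values.

Blanc et al. (2020) discovered that label noise penalizes sharpness. Damian et al. (2021) proved that suitably tuned SGD reaches approximate stationary points of a penalized loss. Li, Wang and Arora (2022), building on Katzenberger (1991), derived the gradient flow of $R$ on $\Gamma$ as a limit of SGD over a finite horizon as a constant stepsize tends to zero. The flow in Theorem 2.1 is theirs, up to a change of time. Li, Wen and Lyu (2025) and Zhang et al. (2026) study such limits for Adam.

Global conclusions are known for diagonal models, with tuned stepsizes or in continuous time (HaoChen et al., 2021; Li, Wang and Arora, 2022; Pillaud-Vivien et al., 2022). They are also known for the limiting flow of certain two-layer networks (Gatmiry et al., 2024). We treat a single infinite run of the discrete algorithm, with arbitrary fixed hyperparameters and noncommuting measurements.

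Gunasekar et al. (2017) conjectured that gradient flow on $UU^\top$, started near zero, minimizes the nuclear norm. Li, Luo and Lyu (2021) disproved this. Recovery guarantees for overparameterized gradient descent use a small initialization and a small stepsize (Li, Ma and Zhang, 2018; Stöger and Soltanolkotabi, 2021). Ding et al. (2024) showed that the flattest factorizations solve a weighted convex program and recover low-rank matrices. Their result describes the minimizers, whereas ours shows that an algorithm reaches them.

Our proofs use three classical tools: perturbed test functions (Kushner, 1984), the Łojasiewicz length argument (see Tadić, 2015, for stochastic iterations), and Perron's theorem on asymptotically constant linear recursions.

### 1.4 Future work

Our results are asymptotic, and we do not bound the time spent near saddle points before the power laws set in. We also use genericity of the data. It would be valuable to cover rectangular factorizations and structured designs such as matrix completion. For deep networks, Theorem 2.1 gives a critical point of the sharpness on bounded runs, and global optimality remains open.

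### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Let $f=(f_1,\dots,f_m)$, let $J$ be its Jacobian, and put $K=JJ^\top$. A point is *regular* if $K$ is invertible there. At regular points we set
$$P=I-J^\top K^{-1}J,\qquad v=P\nabla R.$$
On $\Gamma$, the vector $v$ is the gradient of $R$ along $\Gamma$.

We write $a_j=\tilde{\mathcal O}(j^{-\gamma})$ if $a_j=\mathcal O(j^{-\gamma+\delta})$ for every $\delta>0$. Positive constants $c,C$ may change from line to line. In statements about a single run, constants may depend on the run.

## 2 AdaGrad-Norm convergence

> **Algorithm 1** AdaGrad-Norm with noisy labels
>
> **Input:** $x_0\in\mathbb R^p$, $b_0>0$, $\eta>0$. **For** $j=0,1,\dots$:
> 1. Draw $(i_j,\varepsilon_j)$ and set $G_j=(f_{i_j}(x_j)-\varepsilon_j)\nabla f_{i_j}(x_j)$.
> 2. Set $b_{j+1}^2=b_j^2+\|G_j\|^2$.
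> 3. Set $x_{j+1}=x_j-\eta G_j/b_{j+1}$.

We assume throughout:

1. All the draws are independent, and $i_j$ is uniform on $\{1,\dots,m\}$.
2. The $\varepsilon_j$ have a common bounded, atomless law with mean zero and variance $\sigma^2>0$.
3. The map $f$ is real analytic, and one coordinate $w$ of $x$ is an output bias: $\partial f_i/\partial w=1$.

The bias gives $R\ge1$, so the gradient noise never vanishes. We do not assume that $\nabla F$ is bounded or globally Lipschitz.

**Theorem 2.1 (AdaGrad-Norm: general models).** *Consider the event that $(x_j)$ is bounded and all its limit points are regular points of $\Gamma$. Almost surely on this event:*

1. *$F(x_N)=\tilde{\mathcal O}(N^{-1/2})$ and, uniformly over all $k>j$,*
$$x_k-x_j=-\frac{\eta^2}4\sum_{l=j}^{k-1}\log\Big(\frac{b_{l+1}^2}{b_l^2}\Big)\,(P\nabla\log R)(x_l)+\tilde{\mathcal O}(j^{-1/4}).$$
2. *The iterates converge to a point $\bar x\in\Gamma$ with $v(\bar x)=0$.*
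3. *If the Hessian of $\log R$ on $\Gamma$ at $\bar x$ has smallest eigenvalue $\kappa>0$, then $\|x_N-\bar x\|=\tilde{\mathcal O}(N^{-\min\{\eta^2\kappa,1\}/4})$.*

By Sard's theorem, every point of $\Gamma$ is regular for almost every $y$. For such labels, the event says only that the run is bounded and $F(x_j)\to0$.

We now turn to matrix factorization. Let $A_1,\dots,A_m$ be symmetric $d\times d$ matrices, let $x=(U,w)$ with $U\in\mathbb R^{d\times n}$ and $n\ge d$, and put
$$f_i(U,w)=\tfrac12\langle A_i,X\rangle+w-y_i,\qquad X=UU^\top.\tag{2}$$
Then $\nabla f_i=(A_iU,1)$ and $R=1+\langle S,X\rangle$, where $S=\frac1m\sum_iA_i^2$. The *flattest* points of $\Gamma$ are therefore the factorizations of the solutions of
$$R^*=\min\big\{1+\langle S,X\rangle:\ X\succeq0,\ w\in\mathbb R,\ \tfrac12\langle A_i,X\rangle+w=y_i\text{ for all }i\big\}.\tag{3}$$
At regular points, define
$$\lambda=\tfrac12K^{-1}J\nabla R,\qquad Z(x)=S-\sum_i\lambda_iA_i.\tag{4}$$
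We use the following conditions on the data.

- **(a)** $S\succ0$. Moreover, if $U\ne0$ and $\langle A_i,UU^\top\rangle$ does not depend on $i$, then $A_1U,\dots,A_mU$ are linearly independent.
- **(b)** The map $f$ takes finitely many values on $\{\nabla F=0\}$.
- **(c)** Every point of $\Gamma$ with $R>R^*$ is regular.

The next lemma, proved in Appendix A, shows that these conditions are generic.

**Lemma 2.1.** *For Lebesgue-almost every $(A,y)$, conditions (a) and (b) hold and every point of $\Gamma$ is regular. Suppose instead that $y_i=\frac12\langle A_i,X^\natural\rangle+w^\natural$ for fixed $(X^\natural,w^\natural)$. Then for almost every $A$, conditions (a) and (b) hold and every point of $\Gamma$ with $X\ne X^\natural$ is regular.*

**Theorem 2.2 (AdaGrad-Norm: global convergence).** *Suppose that (3) is feasible and that (a)–(c) hold. For all $\eta,b_0>0$, every $w_0$ and every $U_0$ of rank $d$, almost surely:*

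1. *The iterates are bounded, and the distance from $(X_N,w_N)$ to the solution set of (3) tends to zero.*
2. *If the flattest points are also regular, then $x_N$ converges and $F(x_N)=\tilde{\mathcal O}(N^{-1/2})$. In this case $Z(x)$ equals the same matrix $Z^*\succeq0$ at all flattest points. If $z_1\le\dots\le z_d$ are its eigenvalues, then the $s$th largest eigenvalue of $X_N$ is*
$$N^{-\eta^2z_s/R^*+o(1)},\qquad s=1,\dots,d.$$

The matrix $Z^*$ is the optimal dual slack of (3), and it annihilates the limit $\bar X$. If $Z^*\neq0$ and $z$ is its smallest positive eigenvalue, it follows that $\|X_N-\bar X\|\ge N^{-\eta^2z/R^*+o(1)}$. A factor $\eta^2$ in the exponent is therefore unavoidable.

Part 1 allows the flattest points to be singular. This is necessary for low-rank recovery.

**Theorem 2.3 (AdaGrad-Norm: exact recovery).** *Let $X^\natural\succeq0$ have rank $r\ge1$. Let $A_i=(H_i+H_i^\top)/2$, where the $H_i$ have independent standard Gaussian entries, and let $y_i=\frac12\langle A_i,X^\natural\rangle+w^\natural$. There are absolute constants $c,C$ such that, if $m\ge Cdr$, the following holds with probability at least $1-Ce^{-cm}$ over the $A_i$.*

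*There is $\alpha>0$, depending only on the objective, such that for all $\eta,b_0>0$, every $w_0$ and every $U_0$ of rank $d$, almost surely*
$$\|X_N-X^\natural\|_*=\tilde{\mathcal O}(N^{-\gamma}),\qquad \gamma=\min\Big\{\frac{\eta^2}{2+2\operatorname{tr}X^\natural},\ \alpha\Big\}.$$

Fitting the data does not suffice for this conclusion. If $m\le d^2/5$ and $d$ is large, then with high probability the measurements annihilate a nonzero positive semidefinite matrix (Amelunxen et al., 2014). Hence $\Gamma$ contains regular points with arbitrarily large error. For comparison, square-summable stepsizes can leave SGD near any of these points. The following lemma is in the spirit of Fehrman et al. (2020) and is proved in Appendix B.

**Lemma 2.2.** *Let $\bar x\in\Gamma$ be regular. There are $C,\rho_0>0$ such that, for every $\rho\in(0,\rho_0]$, SGD with deterministic stepsizes $\eta_j\geq 0$ and the gradients $G_j$ above satisfies*
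$$\mathbb P\Big(\sup_j\|x_j-\bar x\|>\rho\Big)\le \frac C{\rho^2}\Big(\|x_0-\bar x\|^2+\sum_j\eta_j^2\Big).$$

The noise is needed as well, since without it every point of $\Gamma$ is a fixed point of Algorithm 1.

## 3 Proof of Theorem 2.1

### 3.1 Ingredients

Call a run *moderate* if $\|x_j\|$ is $\tilde{\mathcal O}(1)$, and so are $f$ and its derivatives up to order six on the ball of radius $\eta$ around $x_j$. Bounded runs are moderate. For polynomial $f$, so are all runs with $\|x_j\|=\tilde{\mathcal O}(1)$. Put
$$h_j=\eta/b_j,\qquad \tau_j=\sigma^2h_j^2/4.$$
Both are known before step $j$.

There is $c>0$ with $\mathbb P(|a-\varepsilon_j|\ge c)\ge c$ for every real $a$. Since $\|G_j\|\ge|f_{i_j}(x_j)-\varepsilon_j|$, the strong law for bounded martingale differences gives $\liminf b_j^2/j>0$ almost surely. On moderate runs we also have $b_j^2=\tilde{\mathcal O}(j)$. Using $h_j-h_{j+1}\le\eta\|G_j\|^2/(2b_j^3)$, we obtain
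$$h_j=j^{-1/2+o(1)},\qquad h_j-h_{j+1}=\tilde{\mathcal O}(j^{-3/2}).\tag{5}$$
On bounded runs, $c/j\le\tau_j\le C/j$. Suppose in addition that $f(x_j)\to0$ and $R(x_j)\to R_\infty$. The conditional mean of $\|G_j\|^2$ is $\sigma^2R(x_j)+\mathcal O(\|f(x_j)\|^2)$, so the same strong law gives $b_j^2/j\to\sigma^2R_\infty$. Thus
$$j\tau_j\to\eta^2/(4R_\infty).\tag{6}$$

**Lemma 3.1.** *For each $j$, let $(D_{j,l})_{l\ge j}$ be martingale differences with $|D_{j,l}|\le a_{j,l}$, where $a_{j,l}$ is known before step $l$. Let $\theta_j>0$ be deterministic. Almost surely, for all large $j$ and all $k>j$,*
$$\Big|\sum_{l=j}^{k-1}D_{j,l}\Big|\le\theta_j\sum_{l=j}^{k-1}a_{j,l}^2+\frac{\log j}{\theta_j}.$$
*In particular, on runs where $\sum_{l\ge j}a_{j,l}^2=\tilde{\mathcal O}(j^{-2\gamma})$, the left side is $\tilde{\mathcal O}(j^{-\gamma})$.*

*Proof.* By Hoeffding's lemma, $\exp(\pm2\theta_j\sum D_{j,l}-2\theta_j^2\sum a_{j,l}^2)$ are supermartingales. Each ever exceeds $j^2$ with probability at most $j^{-2}$. Apply the Borel–Cantelli lemma. For the last claim take $\theta_j=j^\gamma$. ∎

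**Lemma 3.2 (Descent).** *Almost surely on moderate runs, uniformly over $k>j$,*
$$F(x_k)\le F(x_j)-\sum_{l=j}^{k-1}\Big(\tfrac12h_l\|\nabla F(x_l)\|^2-\tilde{\mathcal O}(l^{-1})\Big)+\tilde{\mathcal O}(j^{-1/2}).\tag{7}$$
*Consequently,*
$$\sum_{l=j}^{2j}h_l\|\nabla F(x_l)\|^2=\tilde{\mathcal O}(1).\tag{8}$$
*If also $F(x_l)\to0$ and eventually $\|\nabla F(x_l)\|^2\ge cF(x_l)^q$, where $q\in\{1,2\}$, then $F(x_k)=\tilde{\mathcal O}(k^{-1/(2q)})$.*

*Proof.* Taylor's theorem and (5) give
$$F(x_{l+1})=F(x_l)-h_l\|\nabla F(x_l)\|^2-h_l\langle\nabla F(x_l),G_l-\nabla F(x_l)\rangle+\tilde{\mathcal O}(l^{-1}).$$
The third term is a martingale difference with bound $a_l=h_l\|\nabla F(x_l)\|\,\tilde{\mathcal O}(1)$. Apply Lemma 3.1 with $\theta_j=j^{1/2-\delta}$ for each rational $\delta\in(0,1/2)$. For large $j$ and all $l\ge j$ we have $\theta_ja_l^2\le\frac12h_l\|\nabla F(x_l)\|^2$. This proves (7), and (8) follows because $F\ge0$.

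For the last claim, fix a small $\delta>0$ and put $a=k^{(-1/2+\delta)/q}$. For large $k$, each $l\in[k/2,k)$ with $F(x_l)\ge a$ contributes at least $k^{-1+\delta/2}$ to the sum in (7). Since $F\geq0$, some index in $[k/2,k)$ has $F(x_l)<a$. Applying (7) from the last such index gives $F(x_k)\le a+\tilde{\mathcal O}(k^{-1/2})$. ∎

The next lemma extracts a drift of order $1/j$ from steps of order $1/\sqrt j$. It also follows a matrix product that will be needed in Section 4. Fix any symmetric matrices $A_i$, define $S$ and $Z$ as in Section 2, and let
$$T_{j,j}=I,\qquad T_{j,l+1}=\big(I-h_{l+1}(f_{i_l}(x_l)-\varepsilon_l)A_{i_l}\big)T_{j,l}.$$
When this product is not needed we take $A_i=0$ in these definitions, so that $T_{j,l}=I$.

**Lemma 3.3 (Tracking).** *There is an absolute constant $C_0\ge1$ with the following property. Fix $0<\gamma\le1/4$, $0<\beta<\gamma/C_0$ and $L\ge1$. Consider moderate runs with $\|f(x_l)\|=\tilde{\mathcal O}(l^{-\gamma})$. Almost surely, uniformly over all $k>j$ such that*
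$$\|K(x_l)^{-1}\|\le l^\beta\quad\text{and}\quad\|T_{j,l}\|\le L\qquad\text{for }j\le l<k,$$
*the following hold with errors $\tilde{\mathcal O}(j^{-\gamma+C_0\beta})$:*
$$x_k-x_j=-\sum_{l=j}^{k-1}\tau_lv(x_l)+\text{error},\tag{9}$$
$$R(x_k)-R(x_j)=-\sum_{l=j}^{k-1}\tau_l\|v(x_l)\|^2+\text{error},\tag{10}$$
$$T_{j,k}-I=-2\sum_{l=j}^{k-1}\tau_lZ(x_l)T_{j,l}+\text{error}.\tag{11}$$

*Proof.* On pairs $\zeta=(x,T)$, define vector fields $V_i=(\nabla f_i(x),A_iT)$, and let $\partial_i$ denote differentiation along $V_i$. The pair $\zeta_l=(x_l,T_{j,l})$ satisfies
$$\zeta_{l+1}=\zeta_l-h_{l+1}(f_{i_l}(x_l)-\varepsilon_l)V_{i_l}(\zeta_l).$$
Direct calculation gives
$$\partial_if_s=K_{is},\qquad \frac1m\sum_i(DV_i)V_i=\big(\tfrac12\nabla R,\ ST\big).\tag{12}$$

Let $g$ be a coordinate of $x$, the function $R$, or an entry of $T$. We modify $g$ so that it is nearly constant along every $V_i$. Put $\nu=K^{-1}(\partial_ig)_{i\le m}$ and $B_{is}=\partial_i\nu_s$. Let $Q$ be the symmetric solution of $KQ+QK=B+B^\top$, and set
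$$\hat g=g-\langle\nu,f\rangle+\tfrac12\langle f,Qf\rangle.$$
By (12),
$$\partial_i\hat g=(\Omega f)_i+\tfrac12\langle f,(\partial_iQ)f\rangle,\qquad \Omega=KQ-B.$$
The choice of $Q$ makes $\Omega$ antisymmetric. Hence $\langle f,\Omega f\rangle=0$ and $\sum_{i,s}\Omega_{is}K_{is}=0$, which gives
$$\partial_i\hat g=\mathcal O(\|f\|),\qquad\sum_if_i\,\partial_i\hat g=\mathcal O(\|f\|^3),\qquad\sum_i\partial_i\partial_i\hat g=\mathcal O(\|f\|).\tag{13}$$

We record the size of the implied constants. The inverse of $Q\mapsto KQ+QK$ has norm $\mathcal O(\|K^{-1}\|)$. So the constants in (13), and the first three derivatives of $\hat g$, are bounded by a polynomial of absolute degree in $\|K^{-1}\|$, $\|T\|$ and the derivatives of $f$ up to order six. During step $l$, the matrix $K$ changes by $\tilde{\mathcal O}(l^{-1/2})=o(l^{-\beta})$. These bounds are therefore $\tilde{\mathcal O}(l^{C\beta})$ along the whole step, with $C$ absolute. We suppress such factors below.

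Write $i=i_l$. By Taylor's theorem and (5),
$$\hat g(\zeta_{l+1})-\hat g(\zeta_l)=-h_l(f_i-\varepsilon_l)\partial_i\hat g+\tfrac12h_l^2(f_i-\varepsilon_l)^2D^2\hat g[V_i,V_i]+\mathcal O(l^{-3/2}).$$
We have $D^2\hat g[V_i,V_i]=\partial_i\partial_i\hat g-D\hat g[(DV_i)V_i]$ and $D\hat g=Dg-\langle\nu,Df\rangle+\mathcal O(\|f\|)$. By (12) and (13), the conditional mean of the first two terms is
$$-2\tau_l\Big(Dg\big[(\tfrac12\nabla R,ST)\big]-\tfrac12\langle\nu,J\nabla R\rangle\Big)+\mathcal O\big(h_l\|f\|^3+h_l^2\|f\|\big).$$
If $g$ depends only on $x$, the leading term is $-\tau_l\langle\nabla g,v\rangle$. If $g$ is an entry of $T$, it is the same entry of $-2\tau_lZT$.

It remains to sum the errors.

- The centered terms, multiplied by the indicator that the two bounds in the statement hold at step $l$, are martingale differences. They have size $\mathcal O(h_l\|f\|+h_l^2)=\mathcal O(l^{-1/2-\gamma})$, so Lemma 3.1 bounds their sums by $\tilde{\mathcal O}(j^{-\gamma})$.
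- Since $\|f\|^2\le m^2\|K^{-1}\|\|\nabla F\|^2$, applying (8) on dyadic blocks gives $\sum h_l\|f\|^3=\tilde{\mathcal O}(j^{-\gamma})$.
- The terms $h_l^2\|f\|$ and $l^{-3/2}$ sum to $\tilde{\mathcal O}(j^{-\gamma})$.
- At both endpoints, $\hat g-g=\mathcal O(\|f\|)$.

Restoring the suppressed factors replaces $\gamma$ by $\gamma-C_0\beta>0$ in these bounds, which proves the lemma. ∎

Finally, we use the Łojasiewicz gradient inequality (Łojasiewicz, 1965). If $g$ is analytic near a point $a$ of an analytic submanifold, then $|g-g(a)|^\theta\le C\|\operatorname{grad}g\|$ near $a$ for some $\theta\in[1/2,1)$.

### 3.2 Main proof

*Proof of part 1.* On the given event, $K(x_l)^{-1}$ is eventually bounded, so $\|\nabla F\|^2=\langle f,Kf\rangle/m^2\ge cF$ along the run. Lemma 3.2 gives $F(x_N)=\tilde{\mathcal O}(N^{-1/2})$. Lemma 3.3 applies with $\gamma=1/4$ and every small rational $\beta$. Hence (9) and (10) hold for all $k>j$ with error $\tilde{\mathcal O}(j^{-1/4})$.

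Next,
$$\frac{\eta^2}4\log\frac{b_{l+1}^2}{b_l^2}=\frac14h_l^2\|G_l\|^2+\mathcal O(l^{-2})=\tau_lR(x_l)+D_l+\tilde{\mathcal O}(l^{-3/2}),$$
where $D_l$ is a martingale difference of size $\mathcal O(1/l)$. Multiply by $v(x_l)/R(x_l)$ and sum. Lemma 3.1 and (9) give the stated formula.

*Proof of part 2.* Write $v_l=v(x_l)$. By (10), the sum $E_j=\sum_{l\ge j}\tau_l\|v_l\|^2$ is finite, $R(x_j)$ has a limit $R_\infty$, and $E_j=R(x_j)-R_\infty+\mathcal O(j^{-1/5})$.

Each late iterate is within $\mathcal O(\|f(x_j)\|)$ of $\Gamma$. Cover the compact limit set by finitely many neighborhoods in which the gradient inequality holds for $R|_\Gamma$. Then $\hat E_j=E_j+j^{-1/5}$ satisfies, for some $\theta\in[1/2,1)$,
$$\hat E_j^\theta\le C(\|v_j\|+j^{-1/10}),\qquad \hat E_j-\hat E_{j+1}\ge c\tau_j(\|v_j\|+j^{-1/10})^2.$$
The second inequality uses $\tau_j\le C/j$. By concavity,
$$\hat E_j^{1-\theta}-\hat E_{j+1}^{1-\theta}\ge c\tau_j\|v_j\|.$$
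Thus $\sum\tau_j\|v_j\|<\infty$, and (9) shows that $(x_j)$ is Cauchy. Since $\sum\tau_j=\infty$, its limit satisfies $v(\bar x)=0$.

*Proof of part 3.* Let $u_l=P(\bar x)(x_l-\bar x)$, and let $\mathcal H\succeq\kappa R_\infty I$ be the Hessian of $R|_\Gamma$ at $\bar x$. Then $\|x_l-\bar x\|\le C(\|u_l\|+\|f(x_l)\|)$, and
$$P(\bar x)v_l=\mathcal Hu_l+o(\|u_l\|)+\mathcal O(\|f(x_l)\|).$$
For $j\le k\le2j$, equation (9) and Gronwall's inequality give
$$u_k=\exp\Big(-\mathcal H\sum_{l=j}^{k-1}\tau_l\Big)u_j+o(\|u_j\|)+\tilde{\mathcal O}(j^{-1/4}).$$
By (6), $\|u_{2j}\|\le(2^{-\eta^2\kappa/4}+o(1))\|u_j\|+\tilde{\mathcal O}(j^{-1/4})$. Iterating over dyadic blocks finishes the proof. ∎

## 4 Proof of Theorem 2.2

We must exclude escape to infinity, stalling at a positive loss, and stalling at a point of $\Gamma$ that is not flattest. For the last two we use the identity
$$U_k=T_{j,k}U_j,$$
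where $T_{j,k}$ is now built from the measurement matrices.

### 4.1 Lemmas

**Lemma 4.1.** *There is $c>0$ such that, for every $L$, we have $K(x)\succeq c\|U\|_F^2I$ whenever $\|f(x)\|\le L$ and $\|x\|$ is large enough in terms of $L$. Moreover, $\|U\|_F\to\infty$ as $\|x\|\to\infty$ in this set.*

*Proof.* Let $\rho=\|U\|_F$. The second claim follows from $|w|\le L+C+C\rho^2$. For $\hat U=U/\rho$, the numbers $\langle A_i,\hat U\hat U^\top\rangle$ differ from one another by $\mathcal O((L+1)/\rho^2)$. By (a) and compactness, the Gram matrix of the $A_i\hat U$ is at least $cI$ once these differences are small enough. ∎

**Lemma 4.2.** *Almost surely $\|x_N\|^2=\mathcal O(\log^3N)$. In particular, the run is moderate.*

*Proof.* All constants in this proof are deterministic. The function $W_0=\|U\|_F^2+2w^2$ satisfies
$$J\nabla W_0=4(f+y).\tag{14}$$
We first cancel the term $4y$ where $f$ is small. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. For large $\|x\|$, define
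$$W=W_0-4\chi(f/L)\langle K^{-1}y,f\rangle.$$
Write $\rho=\|U\|_F$. Where $\|f\|\le2L$, Lemma 4.1 shows that $K^{-1}$ and its first two derivatives are $\mathcal O(\rho^{-2})$, $\mathcal O(\rho^{-3})$ and $\mathcal O(\rho^{-4})$. Also $\|J\|=\mathcal O(\rho)$. These constants do not depend on $L$. It follows that $W-W_0$ and $\nabla^2W$ are bounded, and that $J\nabla W=4f+e$ with
$$e=4(1-\chi)y-\frac4L\langle K^{-1}y,f\rangle K\nabla\chi+\mathcal O\big(\chi\|f\|/\rho^2\big).$$
Here $\chi$ and $\nabla\chi$ are evaluated at $f/L$. The first two terms vanish when $\|f\|\le L$, and their sum is bounded by a constant $C_1$ independent of $L$. Take $L=2C_1$. Outside a sufficiently large ball we then have
$$\|e\|\le\min\{\|f\|,C\}.\tag{15}$$

Choose a smooth $\psi$ with $0\le\psi'\le1$ that vanishes on $(-\infty,a]$ and has derivative $1$ on $[a+1,\infty)$. For large $a$, the function $\Psi=\psi(W)$ extends by zero to a smooth function on the whole space. It has bounded Hessian and satisfies $\Psi\ge\max\{0,\|x\|^2-C\}$. Therefore
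$$\Psi(x_{j+1})\le\Psi(x_j)-h_{j+1}\psi'_jD_j+C\|x_{j+1}-x_j\|^2,$$
where $\psi'_j=\psi'(W(x_j))$ and
$$D_j=\langle\nabla W,G_j\rangle=(f_{i_j}-\varepsilon_j)(4f_{i_j}+e_{i_j}).$$
Inside the ball we set $\psi'_j=D_j=0$.

By (15), $D_j\ge-C_2$, and outside the ball the conditional mean of $D_j$ is at least $3\|f\|^2/m$. Choose $L'$ so that, whenever $\|f\|\ge L'$, the index maximizing $|f_i|$ gives $D_j\ge mC_2$ for every value of the noise. Choose $C_3\ge mC_2$ so that $D_j\le C_3$ whenever $\|f\|\le L'$. In both cases, $\tilde D_j=\min\{D_j,C_3\}$ has nonnegative conditional mean. Furthermore,
$$-h_{j+1}\psi_j'D_j\le-h_j\psi_j'\tilde D_j+C_3(h_j-h_{j+1}).$$
The process $M_k=-\sum_{j<k}h_j\psi'_j\tilde D_j$ is a supermartingale, and the last term telescopes.

Every step has length at most $\eta$, so $b_N$ is bounded by a deterministic polynomial in $N$. By (1),
$$0\le\Psi(x_k)\le M_k+C\log N\qquad\text{for }k\le N,\ N\geq2.$$
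The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\max_{k\le N}\Psi(x_k)\ge\log^3N\Big)\le C/\log^2N.$$
Apply the Borel–Cantelli lemma along powers of two. ∎

The following is a form of Perron's theorem.

**Lemma 4.3.** *Let $Z$ be symmetric with eigenvalues $z_1\le\dots\le z_d$. Suppose that $Y_{t+1}=M_tY_t$, that every $Y_t\in\mathbb R^{d\times n}$ has rank $d$, and that $M_t\to e^{-Z}$. Then the $s$th largest singular value of $Y_t$ is $e^{-z_st+o(t)}$.*

*Proof.* Let $a=e^{-z_1}$. Clearly $\|Y_t\|\le(a+o(1))^t$. Let $\Pi$ project onto the top eigenspace of $e^{-Z}$, and consider the cone $\{u:\|(I-\Pi)u\|\le\|\Pi u\|\}$. If $\|M_t-e^{-Z}\|\le\delta$ and $\delta$ is small, then $M_t$ preserves this cone and satisfies $\|\Pi M_tu\|\ge(a-2\delta)\|\Pi u\|$ on it. At every time, the range of $Y_t$ contains a nonzero vector of the cone. Starting at a late time and letting $\delta\to0$ proves the case $s=1$.

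Applying this case to the $s$th exterior powers shows that the product of the $s$ largest singular values is $e^{-(z_1+\dots+z_s)t+o(t)}$. Take ratios. ∎

### 4.2 Main proof

First, every $U_j$ has rank $d$ almost surely. Indeed, $U_{j+1}=(I-tA_{i_j})U_j$ with
$$t=\frac{\eta a}{\sqrt{b_j^2+a^2\|\nabla f_{i_j}(x_j)\|^2}},\qquad a=f_{i_j}(x_j)-\varepsilon_j.$$
Since $t$ is strictly increasing in $a$, its conditional law is atomless. Only finitely many values of $t$ make $I-tA_{i_j}$ singular.

Fix a solution $(X^*,w^*)$ of (3), which exists because $S\succ0$. By Lemma 4.2 and (5), the one-step changes of $x$, $F$, $\nabla F$ and $R$ tend to zero.

#### 4.2.1 The loss tends to zero

By (b), $F$ has finitely many critical values. Let $[a,a']\subset(0,\infty)$ contain none of them. Lemma 4.1 and compactness show that $\|\nabla F\|$ is bounded below on $\{a\le F\le a'\}$. By (7), the sequence $F(x_j)$ crosses $[a,a']$ upward only finitely often. It therefore has a limit $F_\infty\in[0,\infty]$.

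If $F_\infty=\infty$, then (14) gives $\langle\nabla W_0,\nabla F\rangle\ge1$ eventually. Hence $\|\nabla F(x_j)\|\ge j^{-o(1)}$, which contradicts (8).

Suppose that $0<F_\infty<\infty$. By Lemma 4.1, the set
$$\{F_\infty/2\le F\le2F_\infty,\ \|\nabla F\|\le1\}$$
is compact. By (8), $\liminf\|\nabla F(x_j)\|=0$. Fix $\delta\in(0,1/2)$. During a late passage of $\|\nabla F(x_l)\|$ from $\delta$ to $2\delta$, the iterates lie in this compact set, so the gradient changes by at most $Ch_l$ per step. The passage thus has $\sum h_l\ge c\delta$, and by (7) it lowers $F$ by at least $c\delta^3-o(1)$. There can be only finitely many such passages.

We conclude that $\nabla F(x_j)\to0$ and that the run is bounded. Its limit set is connected, so (b) gives $f(x_j)\to\bar f\ne0$.

Put $\bar Z=\frac1m\sum_i\bar f_iA_i$. At a limit point $(\bar U,\bar w)$, stationarity says that $\bar Z\bar U=0$ and $\sum_i\bar f_i=0$. Therefore
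$$0<\|\bar f\|^2=\sum_i\bar f_i\Big(\tfrac12\langle A_i,\bar U\bar U^\top-X^*\rangle+\bar w-w^*\Big)=-\frac m2\langle\bar Z,X^*\rangle.$$
So $\bar Z$ has a negative eigenvalue.

Let $k(j)$ be the first $k$ with $\sum_{l=j}^{k-1}h_l\ge1$. The matrices $T_{j,l}$ are uniformly bounded for $j\le l\le k(j)$, and $\sum_{j\le l<k(j)}h_l^2=\tilde{\mathcal O}(j^{-1/2})$. By (5) and Lemma 3.1,
$$T_{j,k}=I-\sum_{l=j}^{k-1}h_l\bar ZT_{j,l}+o(1)\qquad\text{uniformly for }j\le k\le k(j).$$
Gronwall's inequality gives $T_{j,k(j)}\to e^{-\bar Z}$. Applying Lemma 4.3 to consecutive windows shows that $U_j$ is unbounded, a contradiction. Hence $F(x_j)\to0$.

#### 4.2.2 The sharpness converges

Where $F$ is small we have $\|\nabla F\|\ge cF$. This follows from Lemma 4.1 outside a ball and from the gradient inequality inside it. Lemma 3.2 with $q=2$ gives
$$\|f(x_j)\|=\tilde{\mathcal O}(j^{-1/8}).\tag{16}$$

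Fix $a>R^*$. By (c), Lemma 4.1 and compactness, $K^{-1}$ is bounded on $\{R\ge a,\ \|f\|\le\delta\}$ for some $\delta>0$. So (10) shows that $R$ increases by at most $o(1)$ over any late stretch of the run on which $R\ge a$, however long the stretch is.

Consequently $R(x_j)$ does not tend to infinity, and it crosses each interval above $R^*$ upward only finitely often. It is therefore bounded. Since $S\succ0$ and $f(x_j)\to0$, the run is bounded as well. Its limit points lie in $\Gamma$, so $\liminf R(x_j)\ge R^*$. It follows that $R(x_j)$ converges to some $R_\infty\ge R^*$.

#### 4.2.3 The limit is globally flattest

Assume that all limit points are regular. This holds by (c) if $R_\infty>R^*$, and it holds under the hypothesis of part 2. By Theorem 2.1, $x_j\to\bar x=(\bar U,\bar w)$ with $v(\bar x)=0$. Let $z_1\le\dots\le z_d$ be the eigenvalues of $Z=Z(\bar x)$.

Now let $k(j)$ be the first $k$ with $2\sum_{l=j}^{k-1}\tau_l\ge1$. It is finite because $\sum\tau_l=\infty$. Apply (11) with $L=e^{2\|Z\|}+1$. Up to and including the first $k\le k(j)$ with $\|T_{j,k}\|>L$, Gronwall's inequality gives
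$$T_{j,k}=\exp\Big(-2Z\sum_{l=j}^{k-1}\tau_l\Big)+o(1).$$
For large $j$ the right side has norm less than $L$, so the formula holds on the whole window. In particular, $T_{j,k(j)}\to e^{-Z}$, and both $T_{j,k}$ and its inverse are bounded within the windows.

By (6), there are $(\eta^2/(2R_\infty)+o(1))\log N$ consecutive windows before time $N$. Lemma 4.3 shows that the $s$th largest eigenvalue of $X_N$ is
$$N^{-\eta^2z_s/R_\infty+o(1)}.\tag{17}$$
The run is bounded, so $Z\succeq0$.

The equation $v(\bar x)=0$ reads $\nabla R=2J^\top\lambda$, that is, $Z\bar U=0$ and $\sum_i\lambda_i=0$. The number $\langle A_i,X^*-\bar U\bar U^\top\rangle=2(\bar w-w^*)$ does not depend on $i$. Hence
$$0\le\langle Z,X^*\rangle=\langle Z,X^*-\bar U\bar U^\top\rangle=\langle S,X^*-\bar U\bar U^\top\rangle=R^*-R_\infty.$$
This rules out $R_\infty>R^*$ and proves part 1.

For part 2, the same identity gives $\langle Z,X^*\rangle=0$ for every solution of (3). So $ZU^*=0$ at every flattest point $x^*=(U^*,w^*)$. Thus the same $\lambda$ solves $\nabla R=2J^\top\lambda$ at $x^*$, and regularity gives $Z(x^*)=Z$. The remaining claims are (17) and Theorem 2.1. ∎

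## 5 Proof of Theorem 2.3

### 5.1 Lemmas

We use two facts of semialgebraic geometry (Bochnak et al., 1998).

- *Curve selection.* If $a$ lies in the closure of a semialgebraic set, there is an analytic curve that starts at $a$ and lies in the set at all small positive times.
- *Łojasiewicz's inequality.* If $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1$ vanishes wherever $g_2$ does, then $|g_1|^q\le C|g_2|$ for some $q\ge1$.

Put $s_d=(d+1)/2$, $\mu=0.7s_d$ and $\Delta=R-R^*$. The first lemma is a standard null-space argument; compare Recht et al. (2010) and Ding et al. (2024).

**Lemma 5.1.** *If $m\ge Cdr$, then with probability at least $1-Ce^{-cm}$ we have $0.9s_dI\preceq S\preceq1.1s_dI$, and every $X$ feasible for (3) satisfies*
$$\langle S,X-X^\natural\rangle\ge\mu\|X-X^\natural\|_*.\tag{18}$$

*Proof.* For a unit vector $u$, the quantity $m\langle u,Su\rangle$ is a sum of $md$ independent $\chi^2_1$ variables with weights $1$ or $1/2$. Its mean is $ms_d$. Bernstein's inequality and a net of size $9^d$ give the bound on $S$.

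The matrix $D=X-X^\natural$ is orthogonal to the $\lfloor m/2\rfloor$ independent standard Gaussian matrices $(H_{2i}-H_{2i-1})/\sqrt2$. Let $\mathcal B$ be the corresponding measurement map, divided by $\sqrt{\lfloor m/2\rfloor}$, and let $k=300r$. By Candès and Plan (2011, Theorem 2.3), with the stated probability,
$$\tfrac12\|M\|_F^2\le\|\mathcal BM\|^2\le\tfrac32\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le k.$$
Split $D=D_1+D_2+\cdots$ into groups of $k$ singular values in decreasing order. Since $\mathcal BD=0$,
$$\|D_1\|_F\le\sqrt3\sum_{t\ge2}\|D_t\|_F\le\sqrt{3/k}\,\|D\|_*.$$
The matrix $D$ has at most $r$ negative eigenvalues. Their absolute values sum to at most $\sqrt r\|D_1\|_F\le\|D\|_*/10$. Hence $\langle S,D\rangle\ge(0.9\cdot0.9-1.1\cdot0.1)s_d\|D\|_*$. ∎

From now on, assume the conclusions of Lemmas 5.1 and 2.1. Then $(X^\natural,w^\natural)$ is the unique solution of (3), and (a)–(c) hold.

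**Lemma 5.2.** *For each $\mu'\in(0,\mu)$, we have $\|v\|^2\ge4\mu'\Delta$ at all points of $\Gamma$ where $\Delta$ is positive and small enough.*

*Proof.* Both sides are invariant under $U\mapsto UO$ for orthogonal $O$. We may therefore restrict to points with $U=[X^{1/2},0]$. Let $x^\natural$ be the flattest point of this form. The inequality of Powers and Størmer (1970) states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ for $X,Y\succeq0$. Together with (18) and $|w-w^\natural|\le C\|X-X^\natural\|_*$, it gives
$$\|x-x^\natural\|^2\le\Delta/\mu+C\Delta^2.$$
If the lemma fails, curve selection gives an analytic curve $x(t)$ of violating points with $x(0)=x^\natural$. Along it,
$$(\sqrt\Delta)'\le\frac{\|v\|\,\|x'\|}{2\sqrt\Delta}\le\sqrt{\mu'}\,\|x'\|.$$
The ratio of arc length to chord length tends to one as $t\to0$. Hence
$$\Delta\le(\mu'+o(1))\|x(t)-x^\natural\|^2\le(\mu'/\mu+o(1))\Delta,$$
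a contradiction. ∎

### 5.2 Main proof

Theorem 2.2 gives $X_N\to X^\natural$, so only the rate remains. On a fixed compact neighborhood of the flattest points, Łojasiewicz's inequality gives $q\ge1$ such that
$$\operatorname{dist}(x,\Gamma)^q\le C\|f(x)\|,\qquad \Delta(x')^q\le C\lambda_{\min}(K(x'))\quad\text{for }x'\in\Gamma.$$
By (16), a nearest point $x'_l\in\Gamma$ satisfies $\|x_l-x_l'\|=\tilde{\mathcal O}(l^{-1/(8q)})$.

Put $\beta=2q\alpha$, and choose $\alpha>0$ so small that
$$2\beta+\alpha<1/(8q),\qquad C_0\beta+2\alpha<1/8.$$
Write $\Delta_l=\max\{\Delta(x_l),0\}$, and call $l$ *active* if $\Delta_l\ge l^{-\alpha}$. At a late active index, $\|K^{-1}\|\le l^\beta$ on the segment from $x_l$ to $x_l'$. So $v$ is $\mathcal O(l^{2\beta})$-Lipschitz on this segment, and Lemma 5.2 gives $\|v(x_l)\|^2\ge(4\mu-o(1))\Delta_l$.

Let $a=\eta^2/(2+2\operatorname{tr}X^\natural)$. Since $R^*\le1+1.1s_d\operatorname{tr}X^\natural$ and $s_d\geq1$, we have $a<\mu\eta^2/R^*$. By (6) and (10), if $j$ is large and all of $j,\dots,k-1$ are active, then
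$$\Delta(x_k)\le\Delta_j-a\sum_{l=j}^{k-1}\frac{\Delta_l}l+j^{-2\alpha}.\tag{19}$$

Fix $\delta\in(0,1)$ and let $k=\lceil(1+\delta)j\rceil$. There are two cases.

- If some index in $[j,k]$ is inactive, start just after the last such index. One step changes $\Delta$ by $\tilde{\mathcal O}(j^{-1/2})$, so (19) gives $\Delta_k\le Cj^{-\alpha}$.
- Otherwise, (19) gives $\Delta_l\ge\Delta_k-j^{-2\alpha}$ for all $l\in[j,k]$, and we substitute this back into (19).

In either case,
$$\Delta_k\le\frac{\Delta_j}{1+a\log(1+\delta)}+Cj^{-\alpha}.$$
The same reasoning bounds all intermediate values by $\Delta_j+Cj^{-\alpha}$. Iterating and then letting $\delta\to0$ yields $\Delta_N=\tilde{\mathcal O}(N^{-\min\{a,\alpha\}})$. Finally, applying (18) at $x_N'$ gives
$$\|X_N-X^\natural\|_*\le\Delta_N/\mu+C\|x_N-x'_N\|=\tilde{\mathcal O}(N^{-\min\{a,\alpha\}}).\qquad∎$$

## Appendix A. Proof of Lemma 2.1

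We use parametric transversality (Guillemin and Pollack, 1974): if zero is a regular value of a smooth map $\Phi(a,x)$, then it is a regular value of $\Phi(a,\cdot)$ for almost every $a$. We call the second case of the lemma the planted case.

*Condition (a).* Almost every $A_1$ is invertible, so $S\succ0$. For each $t\in\{-1,0,1\}$, the map $(A,U)\mapsto(\langle A_i,UU^\top\rangle-t)_i$ is a submersion on $\{U\ne0\}$, as one sees by varying $A$. So for almost every $A$, the matrices $A_iU$ are independent at all of its zeros. Rescaling $U$ covers every real $t$.

*Regularity.* For generic $y$, use Sard's theorem. In the planted case,
$$f_i=\tfrac12\langle A_i,UU^\top-X^\natural\rangle+w-w^\natural.$$
Varying $A$ shows that $(A,x)\mapsto f$ is a submersion on $\{UU^\top\ne X^\natural\}$, and transversality applies.

*Condition (b).* Let $\Phi(a,x)$ be a real polynomial. We claim that for almost every $a$, the vector $\omega=\nabla_a\Phi$ takes finitely many values on $\{x:\nabla_x\Phi(a,x)=0\}$.

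Partition $\{(a,x):\nabla_x\Phi=0\}$ into finitely many smooth semialgebraic manifolds (Bochnak et al., 1998). On each of them, $d\Phi=\sum_s\omega_s\,da_s$, and hence $\sum_sd\omega_s\wedge da_s=0$. By Sard's theorem, almost every $a$ is a regular value of the projection of each manifold onto the parameter space.

Fix such an $a$. If $\xi$ is tangent to the fiber over $a$, then $\langle d\omega(\xi),da(\xi')\rangle=0$ for every $\xi'$ tangent to the manifold. Since $da(\xi')$ is arbitrary, $d\omega(\xi)=0$. Thus $\omega$ is constant on each connected component of the fiber. A semialgebraic set has finitely many components, which proves the claim.

Take $\Phi=F$. With $a=y$ we have $\omega=-f/m$, which gives (b). In the planted case take $a=A$, so that $\nabla_{A_i}F=f_i(X-X^\natural)/(2m)$. At a critical point, $\sum_if_i=0$. Writing $\bar A=\frac1m\sum_sA_s$, we obtain
$$\langle A_s-\bar A,\nabla_{A_i}F\rangle=f_if_s/m.$$
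So $\omega$ determines $f$ up to sign. ∎

## Appendix B. Proof of Lemma 2.2

Choose $\rho_0\le1$ so that the closed ball of radius $2\rho_0$ around $\bar x$ consists of regular points. Let $\delta=\|x_0-\bar x\|^2+\sum_j\eta_j^2$. We may assume that $\delta\le c\rho^2$ for a small $c$, since otherwise the bound is trivial. Stop the run when it leaves the ball of radius $\rho$. The stopped run stays in the larger ball.

Before stopping,
$$\mathbb E[F(x_{j+1})\mid x_j]\le F(x_j)-c\eta_j\|f(x_j)\|^2+C\eta_j^2.$$
This gives $\mathbb E\sum_j\eta_j\|f(x_j)\|^2\le C\delta$, with the sum taken up to the stopping time. By the supermartingale maximal inequality, it also gives $\mathbb P(\sup_j\|f(x_j)\|\ge t)\le C\delta/t^2$.

Let $\pi(x)=x-J^\top K^{-1}f$. Then $D\pi=P+\mathcal O(\|f\|)$ and $P\nabla F=0$. By Taylor's theorem, $\pi(x_k)-\pi(x_0)$ is a martingale with second moment at most $C\delta$, plus an error bounded by $C\sum_j(\eta_j\|f(x_j)\|^2+\eta_j^2)$. Since $\|x-\pi(x)\|\le C\|f(x)\|$, the inequalities of Doob and Markov bound the probability of stopping by $C\delta/\rho^2$. ∎
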